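# Retentive Scoring Rules: A short proof of symmetry

Claude

*Autonomous unpublished manuscript*

A retentive scoring rule compares the forecast of a guru with that of her follower, and gives each of them an incentive to be truthful. Ben-Sasson and Saig [ECCC 2017] showed that analytic rules of this kind are *symmetric*: they grade both forecasts with the same proper scoring rule and, up to a constant, return the difference.

We prove this theorem in under a page, directly from the first-order conditions of the two parties. The proof needs no characterization of proper scoring rules, no solution of partial differential equations and no power series. It uses only two continuous derivatives, and applies to every convex set of categorical distributions.

## 1. Introduction

Followers have long wanted a way to test their prophets: *"How shall we know the word which the Lord hath not spoken?" [Deuteronomy 18:21]*. The answer given there is to wait and see whether the prediction comes true. A follower who makes forecasts of his own can ask for more, namely that the guru's forecasts be better than his.

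In the Collaborative Discovery model of Ben-Sasson and Saig [BS17], this comparison is made by a *retentive scoring rule*. Such a rule could conceivably entangle the two forecasts in a complicated way. Their main theorem says that it cannot, and the purpose of this paper is to give a short proof of that theorem.

**Roadmap** Section 1.1 defines the scoring rules and Section 1.2 states the theorem. Sections 1.3 and 1.4 compare the proof with earlier work. The whole proof is in Section 2. Appendix A, which the proof does not use, gives two examples that mark the limits of the statement.

### 1.1. Proper and retentive scoring rules

Let $\mathcal X$ be a finite set of outcomes, and let $\mathcal P\subseteq\mathbb R^{\mathcal X}$ be a non-empty convex set of distributions on $\mathcal X$. Given functions $s:\mathcal P\times\mathcal X\to\mathbb R$ and $\mathcal S:\mathcal P\times\mathcal P\times\mathcal X\to\mathbb R$ and a vector $R\in\mathbb R^{\mathcal X}$, write

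$$s(P,R)\equiv\sum_x R_x\,s(P,x),\qquad \mathcal S(P,Q,R)\equiv\sum_x R_x\,\mathcal S(P,Q,x).$$

When $R$ is a distribution, these are the expected scores under $R$.

**Definition 1.1** (Proper Scoring Rule)**.** *The function $s$ is* proper *if $s(P,R)\le s(R,R)$ for all $P,R\in\mathcal P$.*

**Definition 1.2** (Retentive Scoring Rule, [BS17])**.** *The function $\mathcal S$ is* retentive *if the following hold for all $P,Q,R\in\mathcal P$ and $x\in\mathcal X$:*

1. Cost of ignorance: $\mathcal S(P,P,x)=-1$.
2. Guru-side properness: $\mathcal S(P,Q,R)\le\mathcal S(R,Q,R)$.
3. Follower-side properness: $\mathcal S(P,Q,R)\ge\mathcal S(P,R,R)$.

A rule is *analytic* if, for each outcome, it is given near every point of its domain by a convergent power series in the forecasts.

### 1.2. Characterization

Denote the affine hull of $\mathcal P$ by $\mathrm{Aff}(\mathcal P)$, and the point mass at $x$ by $e_x$. We call $\mathcal P$ *full-dimensional* if it has the dimension of the probability simplex, or equivalently if $\mathrm{Aff}(\mathcal P)$ contains every $e_x$.

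**Theorem 1.1** (Symmetry of Retentive Rules, [BS17, Theorem 1.1])**.** *If $s$ is proper and analytic, then*

$$\mathcal S(P,Q,x)=s(P,x)-s(Q,x)-1\tag{1.1}$$

*is retentive and analytic. Conversely, if $\mathcal S$ is retentive and analytic, then there is a proper analytic $s$ such that*

$$\forall P,Q\in\mathcal P,\ \forall R\in\mathrm{Aff}(\mathcal P):\quad\mathcal S(P,Q,R)=s(P,R)-s(Q,R)-1.\tag{1.2}$$

*In particular, (1.1) holds whenever $e_x\in\mathrm{Aff}(\mathcal P)$, and hence for all outcomes when $\mathcal P$ is full-dimensional.*

**Remark 1.1** (Lower-Dimensional Sets)**.** *In [BS17] the converse is stated in the form (1.1), with no mention of dimension. The identity derived there, Equation (2.42), concerns expected scores, as does (1.2). The two forms are equivalent when $\mathcal P$ is full-dimensional. Otherwise, unless $\mathcal P$ is a single point, (1.1) can fail at any outcome with $e_x\notin\mathrm{Aff}(\mathcal P)$ (Claim A.1). Thus the formulation above loses no valid case of the theorem; for a single point, (1.1) is just the cost of ignorance.*

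### 1.3. Related work

The proof in [BS17] applies McCarthy's characterization of proper scoring rules [McC56] to each party, which gives two convex potentials. From these it derives a system of partial differential equations, solves the system by power series, and recovers the rule with a line integral. A later version of that work appeared as [BS19]; our numbering and comparisons refer to [BS17]. We take from it the idea of studying a derivative with respect to the follower's forecast. We know of no other proof of the theorem in this generality.

Differences of proper scores also arise in the study of wagering. Kilgour and Gerchak [KG04] used them to build truthful self-financed bets, and Lambert et al. [LLW+08] characterized such bets axiomatically. For two forecasters and a binary event, this characterization is recorded by Witkowski et al. [WFV+21]. It assumes anonymity, which in our notation reads

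$$\mathcal S(P,Q,x)+\mathcal S(Q,P,x)=-2.\tag{1.3}$$

Here (1.3) is not assumed, although it follows from (1.1).

Two ingredients of our proof are not new. The first is to differentiate each party's first-order condition with respect to the other party's report, a device that, as far as we recall, is already used in [LLW+08]. The second is the envelope argument that recovers a scoring rule from its truthful expected score [McC56, Sav71].

### 1.4. Discussion of the contribution and future directions

The first-order conditions show that a mixed second derivative of the score vector, taken at $(P,Q)$, is orthogonal to $P$ and to $Q$. With two outcomes this almost finishes the proof, because two distinct distributions span $\mathbb R^2$. With more outcomes it gives only two linear constraints, and this is the difficulty of the theorem.

Our contribution is to show that two constraints suffice. We move the guru's report along the segment from $Q$ to the true distribution. Once it has left $Q$, the true distribution is a linear combination of the two reports, so the constraints apply to it all along the way. This one-line computation, Equation (2.4), followed by the product rule, takes the place of Lemmas 2.3–2.5 of [BS17].

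Two questions remain:

1. What are the non-smooth retentive rules? By Claim A.2, they need not be symmetric.
2. The number of outcomes plays no role in our computation. Which regularity assumptions are the right ones for infinite outcome spaces?

## 2. Retentive Scoring

This section contains the proof of Theorem 1.1.

### 2.1. Preliminaries and Notations

**Interior Points** Let $\mathcal P^\circ$ be the interior of $\mathcal P$ relative to $\mathrm{Aff}(\mathcal P)$. As for any non-empty convex set in finite dimension, $\mathcal P^\circ$ is non-empty, convex and dense in $\mathcal P$ [Roc70, Section 6]. Let $V$ be the linear space of differences of points of $\mathrm{Aff}(\mathcal P)$.

**Score Vectors** Let $\mathcal S(P,Q)\in\mathbb R^{\mathcal X}$ be the vector with entries $\mathcal S(P,Q,x)$, so that $\mathcal S(P,Q,R)=\langle R,\mathcal S(P,Q)\rangle$. For $w,v\in V$, we write $\partial_w$ for the derivative in the guru's forecast $P$ along $w$, and $\partial'_v$ for the derivative in the follower's forecast $Q$ along $v$.

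### 2.2. Symmetry of Retentive Scoring Rules

We proceed in three steps:

1. We check that rules of the form (1.1) are retentive (Lemma 2.1).
2. For the converse, we show that the derivative of the expected score in the follower's forecast does not depend on the guru's forecast (Lemma 2.2).
3. We obtain $s$ by freezing the guru's forecast.

#### 2.2.1. Differences of Proper Rules are Retentive

**Lemma 2.1.** *If $s$ is proper and analytic, then the rule (1.1) is retentive and analytic.*

*Proof.* The rule is analytic and equals $-1$ when $P=Q$. For $R\in\mathcal P$, its expected score is $s(P,R)-s(Q,R)-1$. Since $s$ is proper, this is maximized over $P$ at $P=R$ and minimized over $Q$ at $Q=R$. □

#### 2.2.2. The Two Forecasts do not Interact

**Lemma 2.2** (No Interaction)**.** *Let $\mathcal S$ be retentive and analytic. Fix $Q\in\mathcal P^\circ$ and $v\in V$, and let $a(P)\equiv\partial'_v\mathcal S(P,Q)$. Then*

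$$\forall P\in\mathcal P^\circ,\ \forall R\in\mathrm{Aff}(\mathcal P):\quad\langle R,a(P)\rangle=\langle R,a(Q)\rangle.\tag{2.1}$$

*Proof.* A truthful report is optimal for each party, and derivatives vanish at an interior optimum. So for every $w\in V$, the following hold identically on $\mathcal P^\circ\times\mathcal P^\circ$:

$$\langle P,\partial_w\mathcal S(P,Q)\rangle=0,\qquad\langle Q,\partial'_v\mathcal S(P,Q)\rangle=0.\tag{2.2}$$

Apply $\partial'_v$ to the first identity and $\partial_w$ to the second. Mixed derivatives commute, so at our fixed $Q$ we get

$$\forall P\in\mathcal P^\circ,\ \forall w\in V:\quad\langle P,\partial_w a(P)\rangle=0=\langle Q,\partial_w a(P)\rangle.\tag{2.3}$$

Given $P\in\mathcal P^\circ$, let $u=P-Q$ and $P_t=Q+tu\in\mathcal P^\circ$ for $t\in[0,1]$. Since $tP=P_t-(1-t)Q$, Equation (2.3) at the point $P_t$ gives

$$t\,\frac{d}{dt}\langle P,a(P_t)\rangle=\langle P_t,\partial_u a(P_t)\rangle-(1-t)\langle Q,\partial_u a(P_t)\rangle=0.\tag{2.4}$$

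Thus $\langle P,a(P_t)\rangle$ is continuous on $[0,1]$ and has zero derivative for $t>0$. Its values at $t=1$ and $t=0$ therefore agree:

$$\forall P\in\mathcal P^\circ:\quad\langle P,a(P)-a(Q)\rangle=0.\tag{2.5}$$

Now apply $\partial_w$ to (2.5). The term $\langle P,\partial_w a(P)\rangle$ vanishes by (2.3), which leaves

$$\forall P\in\mathcal P^\circ,\ \forall w\in V:\quad\langle w,a(P)-a(Q)\rangle=0.\tag{2.6}$$

Adding (2.5) to (2.6) with $w=R-P$ gives (2.1). □

#### 2.2.3. Completing the Proof

*Proof of Theorem 1.1.* The first assertion is Lemma 2.1. For the converse, fix any $O\in\mathcal P^\circ$ and define

$$s(P,x)\equiv-\mathcal S(O,P,x).$$

This rule is analytic, and follower-side properness of $\mathcal S$ says that it is proper.

Let $P\in\mathcal P^\circ$ and $R\in\mathrm{Aff}(\mathcal P)$. By Lemma 2.2, all directional derivatives of the function $Q\mapsto\mathcal S(P,Q,R)-\mathcal S(O,Q,R)$ vanish on the convex set $\mathcal P^\circ$. The function is therefore equal throughout $\mathcal P^\circ$ to its value at $Q=P$:

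$$\mathcal S(P,Q,R)+s(Q,R)=\mathcal S(P,P,R)+s(P,R)=s(P,R)-1.$$

The last equality is the cost of ignorance together with $\sum_xR_x=1$. This proves (1.2) for $P,Q\in\mathcal P^\circ$, and continuity extends it to all $P,Q\in\mathcal P$. When $e_x\in\mathrm{Aff}(\mathcal P)$, taking $R=e_x$ gives (1.1). □

**Remark 2.1** (Two Derivatives Suffice)**.** *The proof uses only that $\mathcal S$ is continuous on $\mathcal P\times\mathcal P$ and twice continuously differentiable on $\mathcal P^\circ\times\mathcal P^\circ$. Theorem 1.1 therefore also holds with this regularity in place of analyticity, for both $\mathcal S$ and $s$.*

## Appendices

## A. Limits of the Characterization

Every rule of the form (1.1) satisfies (1.3). Both examples below violate (1.3).

**Claim A.1** (The Affine Hull is Optimal)**.** *Suppose that $\mathcal P$ has at least two points and $e_x\notin\mathrm{Aff}(\mathcal P)$. Then there is an analytic retentive rule for which no $s$ satisfies (1.1) at the outcome $x$.*

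*Proof.* If $e_x$ were a linear combination of elements of $\mathcal P$, summing coordinates would show that the combination is affine. So $e_x$ lies outside the linear span of $\mathcal P$, and some vector $c$ orthogonal to $\mathcal P$ has $c_x\ne0$. Define

$$\mathcal S(P,Q,y)=\|P-Q\|_2^2\,c_y-1.$$

This polynomial rule satisfies the cost of ignorance. Its expected score is $-1$ for all $P,Q,R\in\mathcal P$, so it is retentive. It violates (1.3) at $x$ whenever $P\ne Q$. □

**Claim A.2** (Some Smoothness is Needed)**.** *On the set of all distributions over $\{0,1\}$, there is a Lipschitz retentive rule that is not of the form (1.1).*

*Proof.* Identify $P,Q,R$ with the probabilities $p,q,r$ that they assign to the outcome $1$, and define

$$\mathcal S(p,q,x)=\max(p-q,0)\,(2x-p-q)-1.$$

This rule is Lipschitz and satisfies the cost of ignorance. Checking the cases $p\ge q$ and $p<q$ gives

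$$\mathcal S(p,q,r)+1=(r-q)^2-\big(r-\max(p,q)\big)^2=\big(r-\min(p,q)\big)^2-(r-p)^2.$$

The point of $[q,1]$ nearest to $r$ is $\max(r,q)$, so the middle expression is maximized over $p$ at $p=r$. The point of $[0,p]$ nearest to $r$ is $\min(p,r)$, so the last expression is minimized over $q$ at $q=r$. Hence $\mathcal S$ is retentive. However, $\mathcal S(1,0,1)+\mathcal S(0,1,1)=-1$, which violates (1.3). □
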